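\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,dsfont,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bm{x}}

\title{\bfseries The Minimax Regret of Resource Allocation\\ with Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who divides a fixed budget among $K$ arms in each of $T$ rounds. An arm succeeds when it is active and its share reaches a random threshold, which is revealed only upon success. Montanari et al.\ (2026) proved a regret bound of $\widetilde{\mathcal O}(K^{3/2}\sqrt T)$, with instance-dependent constants, assuming parametric thresholds, a monotone oracle, and a known positive lower bound on every coordinate of the optimal allocation. We remove these assumptions and determine the minimax regret up to a universal constant. Over all instances whose optimal expected reward per round is at most $V$, it is of order
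\[
\min\Big\{VT,\ \sqrt{KVT\log\big(eK/\max\{V,1\}\big)}\Big\}
\]
for every $K\ge2$, $T\ge1$ and $V\in(0,K]$. In particular, it is $\Theta(K\sqrt T)$ for arbitrary threshold distributions. For densities bounded by a constant and $T\ge K\log K$, it is $\Theta(\sqrt{KT\log K})$, which exceeds the previous $\sqrt{KT}$ lower bound. A single algorithm attains these rates without knowing $V$ or $T$. It uses a number of arithmetic operations polynomial in $K$, $T$ and the bit length of the observations.
\end{abstract}

\section{Introduction}
Many sequential decisions amount to sharing a resource among options whose needs are unknown. An examiner divides time among questions, an advertiser divides impressions among campaigns, and a scheduler divides computation among jobs. A success shows how much resource was needed. A failure does not even show whether more would have helped.

Montanari et al.\ \cite{MFPSP} model this situation by giving each arm a latent activation and a latent threshold. Their main theorem gives $\sqrt T$ regret for a structured class of instances. The thresholds come from a known one-parameter family with a Lipschitz-invertible truncated mean, the optimization oracle is monotone, and every arm receives at least a known amount $b>0$ at the optimum. The last condition excludes any instance with an arm that is not worth funding, including the instances in their lower bound. This leaves two questions open: whether $\sqrt T$ regret is attainable in the general model, and how the regret must depend on the number of arms. We answer both, for arbitrary threshold distributions.

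\subsection{Related Works}
The closest work is \cite{MFPSP}. Its Theorem~4.5 bounds the regret of \texttt{RA-UCB} by $C_{\rm sqrt}\sqrt{KT\log T}+\mathcal O(K^2\log T)$, where $C_{\rm sqrt}\ge K$ depends on the instance. Its Theorem~3.1 is an $\Omega(\sqrt{KT})$ lower bound. The paper also gives polylogarithmic regret under strong concavity and treats varying budgets; we do not revisit those two results.

Bachoc et al.\ \cite{BCCC} study \emph{known} success curves with unknown mean rewards. They prove an $\widetilde{\mathcal O}(K\sqrt T)$ upper bound, refined in terms of the number of completed tasks, and an $\Omega(K\sqrt T)$ lower bound. They also show that unknown curves force linear regret in their model, where thresholds are never revealed. Other allocation models use deterministic thresholds \cite{Verma} or capped linear returns \cite{LCS}. For dark pools, where volumes are integers and rewards are concave, Ganchev et al.\ \cite{GKNV} analyze an optimistic Kaplan--Meier estimator.

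Two general frameworks are relevant when allocations lie on a finite grid. For monotone stochastic optimization with $n$ variables of support size $k$ and objective at most $f_{\max}$, Agarwal et al.\ \cite{AGNZ} obtain regret $\widetilde{\mathcal O}(n(\sqrt{kT}+k)f_{\max})$, including under censored feedback. The sharper recent bounds of \cite{ZN,HG} concern probes that reveal the variable in full. For combinatorial semi-bandits with a feedback graph, Wen \cite{Wen} obtains $\widetilde{\mathcal O}(S\sqrt{\alpha T})$ on general decision sets. Here the decision size $S$ and the independence number $\alpha$ both equal $K$, which again gives $K^{3/2}\sqrt T$. Moreover, no grid fixed in advance approximates all threshold distributions.

We borrow several techniques. Choosing an exploration distribution that covers every plausible action is due to \cite{Dudik,Monster}. Controlling failures of optimism in expectation, to avoid a $\log T$ factor, is the idea behind MOSS \cite{AB}. Our estimator normalizes each observation by its exposure, as in survival analysis \cite{KM}, and is analyzed by classical dyadic chaining. The implementation uses online gradient ascent \cite{Zink} with approximate projections \cite{KKL,GK}, and value rounding for knapsack \cite{IK}.

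\subsection{Contributions}
Throughout, $\ell(V):=\log\big(eK/\max\{V,1\}\big)$.

In Section~\ref{sec:lb}, we prove a \emph{regret lower bound} of order $\min\{VT,\sqrt{KV\ell(V)T}\}$. The factor $\ell(V)$ is new. It counts the scales of allocation at which each arm has to be tested.

In Section~\ref{sec:algo}, we introduce the \emph{algorithm} \texttt{RA-Cover} and prove a \emph{matching upper bound}. Its analysis rests on a discretization that sacrifices reward on only one arm, and on a decomposition of the estimation error that needs no union bound over arms, rounds or allocations.

In Section~\ref{sec:ada}, we make the algorithm \emph{independent of $V$ and $T$}. This gives the main result, Theorem~\ref{thm:main}. On every instance covered by \cite[Theorem~4.5]{MFPSP}, it improves that bound by a factor of order at least $\sqrt{K\log T}$.

\section{The Known Budget Model}\label{sec:model}
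There are $K\ge2$ arms and a budget $B$ per round, which we rescale to $1$. At round $t$, the learner selects $\bx_t$ in $\cX:=\{\bx\in\mathbb R_+^K:\sum_ix_i\le1\}$. Arm $i$ has an activation $Y_{t,i}\in\{0,1\}$ and a threshold $X_{t,i}\ge0$. Set $Z_{t,i}=X_{t,i}$ if $Y_{t,i}=1$ and $X_{t,i}\le1$, and $Z_{t,i}=+\infty$ otherwise. If $Z_{t,i}\le x_{t,i}$, the arm yields reward $1$ and $Z_{t,i}$ is revealed. Otherwise, the learner sees only that the arm failed.

The vectors $(Z_{t,i})_{i\in[K]}$ are independent across rounds, and the \emph{success curves}
\[
F_i(u):=\PP(Z_{t,i}\le u),\qquad u\in[0,1],
\]
do not depend on $t$. We assume nothing else: the curves may be non-concave or discontinuous, and arms may be dependent within a round. The model of \cite{MFPSP} is the case $F_i(u)=p_iG(u,\lambda_i)$ with $G$ known.

The expected reward $r(\bx):=\sum_iF_i(x_i)$ is upper semicontinuous, so it attains its maximum $V^*\in[0,K]$ on $\cX$. The expected regret is
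\[
\E[\cR_T]=\E\sum_{t=1}^T\big(V^*-r(\bx_t)\big).
\]

Logarithms are natural, and $C$ denotes a universal constant that may change from line to line. For a distribution $\mu$ over allocations, we write $\mu[f]:=\E_{\bx\sim\mu}f(\bx)$. On $[0,K]$, the function $\ell$ is non-increasing and at least $1$, while $V\ell(V)$ is non-decreasing and at most $K$.

\section{Regret Lower Bound}\label{sec:lb}
\begin{theorem}\label{thm:lb}
Let $K\ge2$, $T\ge1$ and $V\in(0,K]$. For any algorithm, there is an instance with independent arms, $F_i(0)=0$ and $V$-Lipschitz success curves (hence $V^*\le V$) on which
\[
\E[\cR_T]\ge\frac1{3000}\min\Big\{VT,\sqrt{KV\ell(V)T}\Big\}.
\]
\end{theorem}

We start from identical capped linear curves. A few random arms receive a slightly larger slope on one interval $(\frac1{2k},\frac1k]$, where $k$ ranges over a geometric sequence with order $\ell(V)$ terms. Each scale supplies only a fraction of order $1/\ell(V)$ of the attainable gain, so the learner must search a constant fraction of all pairs of an arm and a scale. The intervals are disjoint, so these searches compete for the same budget. Appendix~\ref{app:lb} contains the proof. It also shows that, for $T\ge K(\log_2K)^3/V$, the instances fit in the general parametric model of \cite{MFPSP}.

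\section{\texttt{RA-Cover} Algorithm}\label{sec:algo}
The algorithm takes the horizon $T$ and an accuracy $\varepsilon\in(0,1/8]$. It first builds a finite set of allocations and then learns over that set. It estimates the curves $F_i$ directly and never separates activations from thresholds.

\subsection{Construction of the Action Set}\label{sec:grid}
The initialization lasts $T_0=\lfloor\varepsilon T\rfloor$ rounds. In each of them, independently, draw $j\in\{0,\dots,\lfloor\log_2K\rfloor\}$ with probability proportional to $2^{-j/2}$. Then choose a uniformly random set of $2^j$ arms and give $2^{-j}$ to each.

Let $\mathcal Z_i$ consist of $0$ and the thresholds observed on arm $i$. Choose $\delta\in(0,1]$ such that $1-\sum_iz_i\notin(0,\delta)$ for every $\bm z\in\prod_i\mathcal Z_i$. Such a number exists because the product is finite. If the observations have $n_{\rm bit}$ binary digits, $\delta=2^{-n_{\rm bit}}$ works. Define
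\begin{equation}\label{eq:A}
\mathcal G_i:=\Big\{z+k2^{-j}:\ z\in\mathcal Z_i,\ 0\le k\le2K,\ 0\le j\le\log_2\tfrac{2K^2}{\delta}\Big\}\cap[0,1],
\qquad
\cA:=\cX\cap\prod_i\mathcal G_i,
\end{equation}
where $j$ and $k$ are integers.

\begin{lemma}\label{lem:grid}
$\E\big[V^*-\max_{\cA}r\big]\le12K/(T_0+1)$.
\end{lemma}
The proof, in Appendix~\ref{app:grid}, rounds one coordinate of the optimum down to an observed threshold. The budget released is enough to round all other coordinates up.

\subsection{Estimation of $F_i$}\label{sec:est}
We now regard $\cA$ as fixed, discard the initial observations, and number the main-phase rounds from $1$. At round $t$, the allocation is drawn from a distribution $\mu_t$ on $\cA$ determined by the past. Define
\[
S_i^\mu(u):=\mu(\{\bx:x_i\ge u\}),\qquad S_{t,i}:=S_i^{\mu_t},\qquad N_{t,i}(u):=1+\sum_{s<t}S_{s,i}(u).
\]
The \emph{exposure} $N_{t,i}(u)$ accumulates the probabilities with which a threshold at $u$ would have been seen. We split it into blocks $[n,2n]$, for $n\in\cN:=\{1,2,4,\dots\}$. The share of round $s$ in block $n$ is
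\[
w^n_{s,i}(u):=\frac{\big|[N_{s,i}(u),N_{s+1,i}(u)]\cap[n,2n]\big|}{S_{s,i}(u)}\in[0,1],
\]
where $|\cdot|$ denotes length and $0/0=0$. At each location, the estimator uses the last completed block:
\[
\hat F_{t,i}(u):=\sum_{n\in\cN}\frac1n\sum_{s<t}w^n_{s,i}(Z_{s,i})\,
\ind\big\{Z_{s,i}\le\min\{u,x_{s,i}\},\ 2n\le N_{t,i}(Z_{s,i})<4n\big\}.
\]
Only observed thresholds enter this sum. Our confidence radius is
\[
\phi(a,N):=\varepsilon^{-1/2}a^{1/4}N^{-3/4}.
\]
Starting from $U_{0,i}\equiv1$, define the optimistic indices
\begin{equation}\label{eq:index}
U_{t,i}(u):=\max\big\{a\in[0,U_{t-1,i}(u)]:\ a\le\hat F_{t,i}(u)+\phi(a,N_{t,i}(u))\big\}.
\end{equation}
They are non-increasing in $t$. The total index and total radius of an allocation are
\[
U_t(\bx):=\sum_iU_{t,i}(x_i),\qquad b_t(\bx):=\sum_i\phi\big(U_{t,i}(x_i),N_{t,i}(x_i)\big).
\]

\begin{lemma}\label{lem:index}
Let $\bx^\circ$ maximize $r$ on $\cA$, and let $V\in(0,K]$ satisfy $V\ge r(\bx^\circ)$. There are a random variable $\zeta\ge0$ and random functions $\xi_t\ge0$ on $\cA$ such that, almost surely, for all $t\le T$ and $\bx\in\cA$,
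\begin{align}
U_t(\bx^\circ)&\ge r(\bx^\circ)-\zeta,\label{eq:opt}\\
U_t(\bx)&\le r(\bx)+3b_t(\bx)+2\varepsilon V+\xi_t(\bx).\label{eq:over}
\end{align}
Moreover, $\E[\zeta]\le C\varepsilon V$ and $\E\sum_{t\le T}\mu_t[\xi_t]\le C\big(\varepsilon VT+K\ell(V)/\varepsilon\big)$.
\end{lemma}
The proof is in Appendix~\ref{app:conc}. It bounds the error of a block on every interval by a small constant plus a random measure of small mass. A location belongs to a given block for only a limited amount of exposure, so this measure is charged a limited number of times.

\subsection{Algorithm}
Maximizing $U_t$ gives no direct control of the radii, since the maximizer could move just beyond the explored region at every round. We therefore randomize. For a distribution $\mu$ on $\cA$, set
\[
\Phi_t(\bx,\mu):=\sum_i\phi\big(U_{t,i}(x_i),1+tS_i^\mu(x_i)\big),\qquad
\Gamma_t:=\max_\nu\nu\big[\Phi_t(\cdot,\nu)\big],\qquad M_t:=\max_\cA U_t.
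\]
Thus $\Phi_t(\bx,\mu)$ is the radius that $\bx$ would have after $t$ rounds of playing $\mu$. We require
\begin{equation}\label{eq:cover}
U_t(\bx)+48\,\Phi_t(\bx,\mu_t)\le\mu_t[U_t]+48\,\Gamma_t+\frac1t\qquad\text{for all }\bx\in\cA.
\end{equation}
Such a distribution has a nearly maximal index and explores the coordinates of every allocation with a large index.

\begin{lemma}\label{lem:cover}
\textup{(i)} For every $M>0$ with $M_t\le M\le K$, we have $\Gamma_t\le5\,\phi\big(M,t/(K\ell(M))\big)$.

\textup{(ii)} A distribution satisfying \eqref{eq:cover} exists. It can be computed with a number of arithmetic operations, including root extractions, that is polynomial in $K$, $T$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{lemma}
Appendix~\ref{app:cover} proves both parts. The exponent $3/4$ in $\phi$ serves two purposes. It is above $1/2$, which makes the errors in Lemma~\ref{lem:index} summable over blocks. It is below $1$, which makes (i) independent of $|\cA|$.

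\begin{algorithm}[ht]
\caption{\texttt{RA-Cover}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, $\varepsilon$.
\STATE \textbf{Initialization Phase:} play the $T_0$ rounds of Section~\ref{sec:grid} and form the grids in \eqref{eq:A}.
\STATE \textbf{Main Phase:}
\FOR{$t=1,\dots,T-T_0$}
\STATE Update $U_{t,i}$ on $\mathcal G_i$ by \eqref{eq:index}, for every arm $i$.
\STATE Compute $\mu_t$ satisfying \eqref{eq:cover}.
\STATE Play $\bx_t\sim\mu_t$ and record the revealed thresholds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bound}
\begin{theorem}\label{thm:eps}
There is a universal constant $C_0\ge2$ such that, for every instance, $T\ge1$ and $\varepsilon\in(0,1/8]$, \texttt{RA-Cover} satisfies
\[
\E[\cR_T]\le C_0\Big(\varepsilon V^*T+\frac{K\ell(V^*)}{\varepsilon}\Big).
\]
\end{theorem}
Since indices only decrease, an allocation with a large index at round $t$ was already being explored throughout rounds $t/2,\dots,t-1$. Averaging \eqref{eq:cover} over these rounds bounds $\mu_t[b_t]$ in terms of $M_{\lceil t/2\rceil}-M_t$ and $\Gamma_{\lceil t/2\rceil}$. Lemma~\ref{lem:index} then yields a contracting recursion. The details are in Appendix~\ref{app:regret}.

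\section{Unknown Value and Horizon}\label{sec:ada}
The best $\varepsilon$ depends on $V^*$ and $T$. The algorithm \texttt{Ada-Cover} works in epochs $m=0,1,\dots$ of length $2^m$, and restarts \texttt{RA-Cover} in each with accuracy $\varepsilon_m$. Let $\bar\varepsilon=1/(4C_0)$, and let $\hat V_m$ be the average reward per round collected in epoch $m-1$. Set $\varepsilon_0=\bar\varepsilon$ and
\[
\varepsilon_m=\min\Big\{\bar\varepsilon,\ \sqrt{K\ell(\hat V_m)\big/(2^m\hat V_m)}\Big\},\qquad m\ge1,
\]
with $\varepsilon_m=\bar\varepsilon$ if $\hat V_m=0$. Since $\varepsilon_m\ge\min\{\bar\varepsilon,2^{-m/2}\}$, the computation remains polynomial.

\begin{theorem}[Main theorem]\label{thm:main}
For every instance and every $T\ge1$, \texttt{Ada-Cover} satisfies
\[
\E[\cR_T]\le C\min\Big\{V^*T,\sqrt{KV^*\ell(V^*)T}\Big\}\le CK\sqrt T.
\]
Consequently, for all $K\ge2$, $T\ge1$ and $V\in(0,K]$, the minimax regret over instances with $V^*\le V$ is within universal constant factors of $\min\{VT,\sqrt{KV\ell(V)T}\}$. The same holds over instances with $V$-Lipschitz curves vanishing at $0$.
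\end{theorem}
The proof is in Appendix~\ref{app:ada}.

\begin{remark}[Exponential thresholds]
Take exponential thresholds with rates in a fixed interval $[\lambda_{\min},\lambda_{\max}]$. Then $V^*\le\lambda_{\max}$, so the regret is $\mathcal O(\sqrt{KT\log K})$, uniformly over all activation probabilities and including optima on the boundary. The last appendix of \cite{MFPSP} leaves such a uniform bound open. The explicit $\sqrt T$ bound given there is of order at least $K^4\sqrt{T\log T}$, because its truncation level satisfies $b\le1/K$.
\end{remark}

\begin{remark}[Known curves]
In the model of \cite{BCCC}, task $i$ is completed with known probability $H_i(x_i)$ and then pays a reward in $[0,1]$ with unknown mean $p_i$. Suppose $H_i$ is right-continuous. On completion, declare a success with probability equal to the reward, and draw a threshold from the distribution function $H_i(\cdot)/H_i(x_i)$ on $[0,x_i]$. This simulates our feedback with $F_i=p_iH_i$. For such curves, Theorem~\ref{thm:main} therefore removes the logarithmic factor from their worst-case bound.
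\end{remark}

\section{Conclusion and Future Directions}
Revealing thresholds upon success is enough for $\sqrt T$ regret with no parametric, concavity or interiority assumption. The optimal rate is governed by $KV\ell(V)$, and in the worst case it has the same order as when the success curves are known. Two questions remain. One is whether a single algorithm can attain this rate together with the polylogarithmic rate of \cite{MFPSP} on strongly concave parametric instances. The other is the minimax regret for non-concave curves when the budget changes between rounds.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\paragraph{Quantile representation.}
Appendices~\ref{app:grid} and~\ref{app:conc} use the following standard device to handle atoms. Let $Q_i(v)=\inf\{u\in[0,1]:F_i(u)\ge v\}$ for $v\in(0,1]$, with $\inf\emptyset=+\infty$. For $u\in[0,1]$,
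\begin{equation}\label{eq:quantile}
Q_i(v)\le u\iff v\le F_i(u).
\end{equation}
After enlarging the probability space, we may write $Z_{t,i}=Q_i(W_{t,i})$, where each $W_{t,i}$ is uniform on $(0,1]$. The vectors $(W_{t,i})_i$ are independent across rounds and independent of the learner's randomization. Let $\mathcal F_t$ be generated by these vectors and the allocations up to round $t$.

\section{Proof of the Lower Bound (Theorem~\ref{thm:lb})}\label{app:lb}

\paragraph{The instances.}
Set
\[
\beta=\frac V{16},\qquad k_0=\max\{1,\lfloor V/2\rfloor\},\qquad \cK=\{k_02^j:j\ge0\}\cap[1,K/2],\qquad L=|\cK|.
\]
We have $V/4\le k_0\le\min\{K/2,\max\{V,1\}\}$, so $L\ge1$ and $\beta/k_0\le1/4$. Since $K/k_0<2^{L+1}$,
\begin{equation}\label{eq:L}
\ell(V)\le1+(L+1)\log2\le3L.
\end{equation}
Let $\gamma=\min\{1,\frac18\sqrt{KL/(\beta T)}\}$. For $k\in\cK$, define
\[
o_k(u)=\big|[0,u]\cap(\tfrac1{2k},\tfrac1k]\big|,\qquad
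F^{(0)}(u)=\beta\min\{u,1/k_0\},\qquad F^{(k)}=F^{(0)}+\beta\gamma\,o_k.
\]
These curves vanish at $0$, are $2\beta$-Lipschitz and are bounded by $3/8$. Draw independent types $\kappa_i\in\{0\}\cup\cK$ with $\PP(\kappa_i=k)=k/(4KL)$ for $k\in\cK$. Then $\PP(\kappa_i=0)\ge7/8$. Given the types, the arms are independent and arm $i$ has curve $F^{(\kappa_i)}$. It suffices to bound the regret averaged over the types, and $\E$ includes this average below.

\paragraph{The optimal value.}
Let $s_i=1/\kappa_i$ if $\kappa_i\ne0$, and $s_i=0$ otherwise. Allocate $s_i$ to the arms in decreasing order of $s_i$, for as long as the budget lasts. The remaining budget is always an integer multiple of the next positive size. Hence this uses exactly $\min\{1,\sum_is_i\}$. Distribute any leftover so that no coordinate exceeds $1/k_0$, which is possible because $K\ge k_0$. This shows $V^*\ge\beta+\frac{\beta\gamma}2\min\{1,\sum_is_i\}$. Since $\E[s_i]=1/(4K)$,
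\[
\E\min\Big\{1,\sum_is_i\Big\}\ge1-\E\prod_i(1-s_i)\ge1-e^{-1/4}\ge\frac7{32}.
\]
Let $O_{i,k}=\sum_to_k(x_{t,i})\in[0,T/(2k)]$, and let $\E_{i,k}$ denote expectation conditional on $\kappa_i=k$. Every allocation satisfies $r(\bx)\le\beta+\beta\gamma\sum_{i:\kappa_i\ne0}o_{\kappa_i}(x_i)$. Therefore
\begin{equation}\label{eq:bayes}
\E[\cR_T]\ge\beta\gamma\Big(\frac{7T}{64}-\sum_{i\in[K],\,k\in\cK}\frac k{4KL}\,\E_{i,k}[O_{i,k}]\Big).
\end{equation}

\paragraph{Comparing two types.}
An arm of type $k$ with allocation $u$ has feedback law $P_k^u$ with density $(F^{(k)})'$ on $[0,u]$ and failure probability $1-F^{(k)}(u)\ge5/8$. Bounding relative entropy by the $\chi^2$ divergence, and using $\beta o_k\le1/8$,
\[
D_{\rm KL}(P_0^u\|P_k^u)\le\beta\gamma^2o_k(u)+\tfrac85\big(\beta\gamma o_k(u)\big)^2\le2\beta\gamma^2o_k(u).
\]
Consider the joint law of the history and of the types other than $\kappa_i$. By the chain rule, the relative entropy between this law under $\kappa_i=0$ and under $\kappa_i=k$ is at most $2\beta\gamma^2\E_{i,0}[O_{i,k}]$. Also $\E_{i,0}[O_{i,k}]\le\frac87\E[O_{i,k}]$. Pinsker's inequality gives
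\[
\E_{i,k}[O_{i,k}]\le\tfrac87\E[O_{i,k}]+\frac T{2k}\sqrt{\tfrac87\beta\gamma^2\E[O_{i,k}]}.
\]

\paragraph{Using the budget constraint.}
Since $o_k(u)\le u/2$ and $k\le K/2$, we have $\sum_{i,k}kO_{i,k}\le KLT/4$. Since the intervals $(\frac1{2k},\frac1k]$ are disjoint, we also have $\sum_{i,k}O_{i,k}\le T$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,k}\frac k{4KL}\E_{i,k}[O_{i,k}]\le\frac T{14}+\frac{\gamma T}8\sqrt{\frac{8\beta T}{7KL}}\le\frac T{14}+\frac T{59}.
\]
As $\frac7{64}-\frac1{14}-\frac1{59}\ge\frac1{50}$, inequality \eqref{eq:bayes} yields
\[
\E[\cR_T]\ge\frac{\beta\gamma T}{50}=\frac1{50}\min\Big\{\frac{VT}{16},\frac{\sqrt{KVLT}}{32}\Big\}.
\]
The theorem follows from \eqref{eq:L} and $1600\sqrt3<3000$.\hfill$\square$

\paragraph{A parametric form of the instances.}
If $T\ge K(\log_2K)^3/V$, then $\gamma L\le1$. List the $L+1$ curves as $F^{[0]},\dots,F^{[L]}$ and put $G_j=(1+\gamma/2)^jF^{[j]}\le\frac38\sqrt e<1$. Each curve lies between $F^{(0)}$ and $(1+\gamma/2)F^{(0)}$, so $G_j\le G_{j+1}\le(1+\gamma/2)^2G_j$. Set $G(\cdot,1+j/L)=G_j$, interpolate linearly in $\lambda\in[1,2]$, and place the remaining mass beyond the budget. This family, which depends on $K,V,T$, is non-decreasing and $2$-Lipschitz in $\lambda$, as required in \cite[Section~2]{MFPSP}. The activation probability $(1+\gamma/2)^{-j}$ recovers $F^{[j]}$.

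\section{Discretization Error (Lemma~\ref{lem:grid})}\label{app:grid}
By monotonicity, there is an optimum $\bx^*$ with $\sum_ix_i^*=1$. Let $z_i$ be the largest element of $\mathcal Z_i\cap[0,x_i^*]$, and put
\[
d_i=x_i^*-z_i,\qquad\Lambda_i=F_i(x_i^*)-F_i(z_i).
\]

\paragraph{Only one arm loses reward.}
We claim that $\max_\cA r\ge V^*-\max_i\Lambda_i$. Let $k$ maximize $d_k$. If $d_k=0$, then $\bx^*\in\cA$. Otherwise $0<1-\sum_iz_i\le Kd_k$, so $d_k\ge\delta/K$. Choose a power of two $\eta\in(d_k/(2K),d_k/K]$, and set
\[
x_k=z_k,\qquad x_i=z_i+\eta\lceil d_i/\eta\rceil\quad(i\ne k).
\]
Then $\sum_ix_i\le1-d_k+(K-1)\eta\le1$. Also $\eta>\delta/(2K^2)$ and $\lceil d_i/\eta\rceil\le2K$, so $\bx\in\cA$. Since $x_i\ge x_i^*$ for $i\ne k$, we have $r(\bx)\ge V^*-\Lambda_k$.

\paragraph{The largest loss.}
Let $u_i=\max\{x_i^*,1/K\}$, so that $\sum_iu_i\le2$. For $j=\lfloor\log_2(1/u_i)\rfloor$, we have $2^{-j}\ge x_i^*$ and $2^j>1/(2u_i)$. The scale $j$ is drawn with probability at least $2^{-j/2}/4$. Hence, in every initialization round,
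\[
\PP(x_{t,i}\ge x_i^*)\ge\frac{2^{j/2}}{4K}\ge\pi_i:=\frac1{6K\sqrt{u_i}}.
\]
Let $0<a<F_i(x_i^*)$. Suppose that some round has $x_{t,i}\ge x_i^*$ and $W_{t,i}\in[F_i(x_i^*)-a,F_i(x_i^*)]$. By \eqref{eq:quantile}, $Z_{t,i}\le x_i^*$ is observed and $F_i(Z_{t,i})\ge W_{t,i}$, so $\Lambda_i\le a$. Thus $\PP(\Lambda_i>a)\le(1-\pi_ia)^{T_0}$. Since $\Lambda_i\le F_i(x_i^*)\le1/\pi_i$,
\[
\E[\Lambda_i^2]\le\int_0^{1/\pi_i}2a(1-\pi_ia)^{T_0}\,da\le\frac{2}{\pi_i^2(T_0+1)^2}=\frac{72K^2u_i}{(T_0+1)^2}.
\]
Finally, $\E\max_i\Lambda_i\le(\sum_i\E[\Lambda_i^2])^{1/2}\le12K/(T_0+1)$.\hfill$\square$

\section{Concentration Inequalities for the Estimator}\label{app:conc}

\subsection{One block}
Fix an arm and omit its index, so that $x_s$ is now the amount given to this arm at round $s$. For $n\in\cN$, define two measures on $(0,1]$:
\[
\hat\nu_n(I)=\frac1n\sum_{s\le T}w_s^n(Z_s)\ind\{Z_s\le x_s,\ W_s\in I\},\qquad
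\nu_n(I)=\frac1n\sum_{s\le T}\int_Iw_s^n(Q(v))S_s(Q(v))\,dv.
\]
Given $\mathcal F_{s-1}$, the function $w_s^n$ is fixed and $x_s$ is independent of $W_s$. Each summand of $\nu_n(I)$ is therefore the conditional mean of the corresponding summand of $\hat\nu_n(I)$. By the definition of the weights, $\nu_n$ has density
\begin{equation}\label{eq:density}
\tfrac1n\big|[1,N_{T+1}(Q(v))]\cap[n,2n]\big|\le1.
\end{equation}
Let $D_n=\hat\nu_n-\nu_n$. For a fixed interval $I$, $nD_n(I)$ is a sum of martingale differences bounded by $1$, whose conditional variances add up to at most $n|I|$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E\exp(\theta nD_n(I))\le\exp(\theta^2n|I|)$ for $|\theta|\le1$. Taking $\theta=\pm(n|I|)^{-1/2}$ and using $z^4\le24\cosh z$, we obtain
\begin{equation}\label{eq:fourth}
\E[D_n(I)^4]\le66\,|I|^2/n^2\qquad\text{whenever }n|I|\ge1.
\end{equation}
Write $\|\rho\|$ for the total mass of a non-negative measure $\rho$.

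\begin{lemma}\label{lem:block}
Let $q\in(0,1]$, $n\in\cN$ with $nq\ge1$, and $h>0$. There is a non-negative random measure $\rho$ on $(0,q]$ such that
\[
|D_n(J)|\le h+\rho(J)\quad\text{for every interval }J\subseteq(0,q],\qquad\E\|\rho\|\le\frac{Cq^2}{n^2h^3}.
\]
\end{lemma}

\begin{proof}
If $h<8/n$, let $\rho$ be the restriction of $\hat\nu_n+\nu_n$ to $(0,q]$. Then $\E\|\rho\|\le2q\le2nq^2\le2\cdot8^3q^2/(n^2h^3)$.

Now let $h\ge8/n$ and $m=\lfloor\log_2(nq)\rfloor$. For $0\le j\le m$, let $\mathcal I_j$ be the partition of $(0,q]$ into $2^j$ equal intervals that contain their right endpoints. Call the members of $\mathcal I_m$ cells. Their length lies in $[1/n,2/n)$, and so is at most $h/4$. Put $\tau_j=2^{-j/4}h/32$, so that $\sum_j\tau_j\le7h/32$. For a cell $I$, set
\[
\theta_I=\frac{(\hat\nu_n(I)-|I|-\tau_m)_+}{\hat\nu_n(I)}\in[0,1],\qquad\text{with }0/0=0.
\]
Let $\rho$ be the sum of the following measures:
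\begin{itemize}
\item for each $j\le m$ and $I\in\mathcal I_j$, an atom of mass $(|D_n(I)|-\tau_j)_+$ at the right endpoint of $I$;
\item for each cell $I$, the restriction of $\theta_I\hat\nu_n$ to $I$.
\end{itemize}

Any interval $J$ is a disjoint union of at most two members of each $\mathcal I_j$ and at most two end pieces, each contained in a cell. A member $I\in\mathcal I_j$ satisfies $|D_n(I)|\le\tau_j+\rho(I)$. An end piece $J'$ in a cell $I$ satisfies $\nu_n(J')\le|I|$ and
\[
\hat\nu_n(J')\le(1-\theta_I)\hat\nu_n(I)+\theta_I\hat\nu_n(J')\le|I|+\tau_m+\rho(J').
\]
Thus $|D_n(J')|\le9h/32+\rho(J')$. Summing over the pieces gives $|D_n(J)|\le\frac{14+18}{32}h+\rho(J)$.

For the mass, note that $\theta_I\hat\nu_n(I)\le(|D_n(I)|-\tau_m)_+$ by \eqref{eq:density}. Using $(|z|-\tau)_+\le z^4/\tau^3$ and \eqref{eq:fourth},
\[
\E\|\rho\|\le2\sum_{j=0}^m2^j\,\frac{66\,q^24^{-j}}{n^2\tau_j^3}\le\frac{Cq^2}{n^2h^3}\sum_{j\ge0}2^{-j/4}.\qedhere
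\]
\end{proof}

\subsection{One arm}
\begin{lemma}\label{lem:arm}
For each $q\in(0,1]$, there are a random variable $\zeta_q\ge0$ and random functions $\xi_{t,q}\ge0$ on $[0,1]$ such that, for all $t\le T$ and all $u$ with $F(u)\le q$,
\begin{align}
F(u)-\hat F_t(u)&\le\phi(q,N_t(u))+\zeta_q,\label{eq:low}\\
\hat F_t(u)-F(u)&\le\phi(q,N_t(u))+\varepsilon q+\xi_{t,q}(u).\label{eq:up}
\end{align}
Moreover, $\E[\zeta_q]\le C\varepsilon q$ and $\E\sum_{t\le T}\mu_t[\xi_{t,q}]\le C\min\{1/\varepsilon,\sqrt{qT}\}$, where $\xi_{t,q}$ is evaluated at the coordinate of the fixed arm.
\end{lemma}

\begin{proof}
\emph{Choice of the measures.} All sums over $n$ range over $\cN\cap[1,T]$. Set
\[
y_n=\varepsilon^2qn,\qquad h_n=\frac{\varepsilon q}{16}\big(y_n^{-3/4}+y_n^{-1/4}\big).
\]
If $nq\ge1$, let $\rho_n$ be given by Lemma~\ref{lem:block} with $h=h_n$. Then
\begin{equation}\label{eq:mass}
\E\|\rho_n\|\le C\varepsilon q\min\{y_n^{1/4},y_n^{-5/4}\}.
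\end{equation}
If $nq<1$, let $\rho_n$ be the restriction of $\hat\nu_n+\nu_n$ to $(0,q]$. Then $y_n<1$ and $n\E\|\rho_n\|\le2nq\le2y_n^{1/2}/\varepsilon$. In both cases, $|D_n(J)|\le h_n+\rho_n(J)$ for all intervals $J\subseteq(0,q]$, and $n\E\|\rho_n\|\le(C/\varepsilon)\min\{y_n^{1/2},y_n^{-1/4}\}$. Summing geometric series gives
\begin{equation}\label{eq:weighted}
\sum_nn\,\E\|\rho_n\|\le C\min\{1/\varepsilon,\sqrt{qT}\}.
\end{equation}
Similarly, for $N\ge1$ and $y=\varepsilon^2qN$, using $y^{-1/4}\le1+y^{-3/4}$,
\begin{equation}\label{eq:hsum}
\sum_{n>N/4}h_n\le\frac{\varepsilon q}{16}\big(7y^{-3/4}+9y^{-1/4}\big)\le\varepsilon qy^{-3/4}+\varepsilon q=\phi(q,N)+\varepsilon q.
\end{equation}

\emph{Decomposition of the error.} Since $N_t\circ Q$ is non-increasing, the set
\[
J_{t,n}=\{v\in(0,1]:2n\le N_t(Q(v))<4n\}
\]
is an interval. It is empty if $n>T$. On it, $\nu_n$ has density $1$, and rounds $s\ge t$ have zero weight in $\hat\nu_n$. By \eqref{eq:quantile},
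\begin{equation}\label{eq:split}
\hat F_t(u)-F(u)=\sum_nD_n\big(J_{t,n}\cap(0,F(u)]\big)-\big|\{v\in(0,F(u)]:N_t(Q(v))<2\}\big|.
\end{equation}
For $v\le F(u)$, we have $N_t(Q(v))\ge N_t(u)$. Hence only $n>N_t(u)/4$ contribute to the sum, and the last term vanishes if $N_t(u)\ge2$.

\emph{Lower deviation.} Let $\zeta_q=\varepsilon q+\sum_{n\ge1/q}\|\rho_n\|$. By \eqref{eq:mass}, $\E[\zeta_q]\le C\varepsilon q$. If $qN_t(u)\ge4$, then \eqref{eq:low} follows from \eqref{eq:hsum} and \eqref{eq:split}. If $qN_t(u)<4$, then $\varepsilon\le1/8$ gives $\phi(q,N_t(u))\ge\sqrt8\cdot4^{-3/4}q=q$, and \eqref{eq:low} is immediate.

\emph{Upper deviation.} Let $\xi_{t,q}(u)=\sum_n\rho_n(J_{t,n}\cap(0,F(u)])$. Then \eqref{eq:up} follows from \eqref{eq:hsum} and \eqref{eq:split}. By \eqref{eq:quantile} and Tonelli's theorem, on every sample path,
\[
\sum_{t\le T}\mu_t[\xi_{t,q}]=\sum_n\int\sum_{t\le T}S_t(Q(v))\,\ind\{2n\le N_t(Q(v))<4n\}\,\rho_n(dv)\le\sum_n(2n+1)\|\rho_n\|.
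\]
The inequality holds because $S_t=N_{t+1}-N_t\le1$. Taking expectations and applying \eqref{eq:weighted} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:index}}
We restore the arm index and write $\zeta_{i,q}$ and $\xi_{t,i,q}$ for the objects of Lemma~\ref{lem:arm}.

\paragraph{Optimism.}
Fix an arm with $q:=F_i(x_i^\circ)>0$. Let $\theta=(1-\zeta_{i,q}/q)_+^{4/3}$ and $a=\theta q$. Then $a\ge q-\frac43\zeta_{i,q}$. For every $t\le T$, writing $N=N_{t,i}(x_i^\circ)$, inequality \eqref{eq:low} gives
\[
a-\phi(a,N)=\theta^{1/4}\big(q-\zeta_{i,q}-\phi(q,N)\big)\le\theta^{1/4}\hat F_{t,i}(x_i^\circ)\le\hat F_{t,i}(x_i^\circ).
\]
By induction on $t$ in \eqref{eq:index}, $U_{t,i}(x_i^\circ)\ge a$. Summing over these arms proves \eqref{eq:opt} with $\zeta=\frac43\sum_i\zeta_{i,F_i(x_i^\circ)}$, and $\E[\zeta]\le C\varepsilon r(\bx^\circ)\le C\varepsilon V$.

\paragraph{Overestimation.}
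Let $\mathcal Q=\{2^{-j}\min\{1,V\}:j\ge0\}$ and $\xi_t(\bx)=\sum_i\sum_{q\in\mathcal Q}\xi_{t,i,q}(x_i)$. Fix $t$, $i$ and $\bx\in\cA$, and abbreviate $U_{t,i}(x_i)$, $F_i(x_i)$, $\hat F_{t,i}(x_i)$, $N_{t,i}(x_i)$ to $U$, $F$, $\hat F$, $N$. We claim that
\[
U-F\le3\phi(U,N)+2\varepsilon F+\sum_{q\in\mathcal Q}\xi_{t,i,q}(x_i).
\]
This is clear if $U\le F$. By \eqref{eq:index}, $U\le\hat F+\phi(U,N)$. If $F=0$, then $\hat F=0$ and the claim follows. If $0<F<U$, note that $F\le\min\{1,V\}$ and choose $q\in\mathcal Q$ with $F\le q<2F$. The claim then follows from \eqref{eq:up} and $\phi(q,N)\le2^{1/4}\phi(U,N)$. Summing over $i$ proves \eqref{eq:over}.

At most $1+\log_2(K/\max\{V,1\})\le2\ell(V)$ elements of $\mathcal Q$ exceed $V/K$. Use the bound $C/\varepsilon$ of Lemma~\ref{lem:arm} for these, and $C\sqrt{qT}$ for the others. This gives
\[
\E\sum_{t\le T}\mu_t[\xi_t]\le\frac{CK\ell(V)}\varepsilon+C\sqrt{KVT}.
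\]
Since $2\sqrt{KVT}\le\varepsilon VT+K/\varepsilon$, the lemma follows.\hfill$\square$

\section{The Exploration Distribution (Lemma~\ref{lem:cover})}\label{app:cover}

\subsection{Bound on $\Gamma_t$}
Let $\nu$ be a distribution on $\cA$ and $\bx\sim\nu$. In this subsection, expectations refer only to $\bx$. Write $\sigma_i=S_i^\nu(x_i)>0$ and $A_i=U_{t,i}(x_i)$. Then $\sum_iA_i\le M$ and $A_i\le\min\{1,M\}$.

We have $\PP(\sigma_i\le s)\le s$ for all $s\ge0$. Indeed, if this probability is positive, it equals $S_i^\nu(u)$, where $u$ is the smallest support point of $x_i$ with $S_i^\nu(u)\le s$. Hence $\E[f(\sigma_i)]\le\int_0^1f$ for every non-increasing $f\ge0$. With $s_0=\max\{M,1\}/K$, this gives
\[
\E\Big[\frac1{\max\{\sigma_i,s_0\}}\Big]\le1+\log\frac1{s_0}=\ell(M),\qquad
\E\big[\sigma_i^{-3/4}\ind\{\sigma_i\le s_0\}\big]\le4s_0^{1/4}.
\]
Apply H\"older's inequality to the terms with $\sigma_i>s_0$, and the second bound to the rest:
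\[
\E\sum_iA_i^{1/4}\sigma_i^{-3/4}\le M^{1/4}\big(K\ell(M)\big)^{3/4}+4K\big(s_0\min\{1,M\}\big)^{1/4}\le5M^{1/4}\big(K\ell(M)\big)^{3/4}.
\]
The last step uses $s_0\min\{1,M\}=M/K$. Multiplying by $\varepsilon^{-1/2}t^{-3/4}$ proves (i).

\subsection{How to compute $\mu_t$}
Let $d=\sum_i|\mathcal G_i|$, which is polynomial in $K$, $T$ and $\log(1/\delta)$. Encode $\bx\in\cA$ by $\bm e(\bx)=(\ind\{x_i=u\})_{i\in[K],u\in\mathcal G_i}\in\{0,1\}^d$, and a distribution $\mu$ by its mean $\bm z=\mu[\bm e]$. Any two such means are at squared distance at most $2K$. Define
\[
c_{i,u}(\bm z)=U_{t,i}(u)+48\,\phi\Big(U_{t,i}(u),\ 1+t\sum_{u'\ge u}z_{i,u'}\Big).
\]
Each coordinate is convex in $\bm z$ and lies in $[0,H]$, where $H=49\varepsilon^{-1/2}$. Moreover, $\langle\bm c(\bm z),\bm e(\bx)\rangle=U_t(\bx)+48\Phi_t(\bx,\mu)$. Set
\[
\eta=\frac1{3tdH^2},\qquad\alpha=\eta^2dH^2=\frac\eta{3t},\qquad R=\Big\lceil\frac{2Kt}\eta\Big\rceil.
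\]

\paragraph{Linear optimization.}
For $\bm a\in[-1,1]^d$, one can maximize $\langle\bm a,\bm e(\bx)\rangle$ over $\cA$ to within $\alpha/2$ as follows. Round the entries of $\bm a$ down to multiples of $\alpha/(2K)$. Process the arms in order, storing the least budget that achieves each of the $\mathcal O(K^2/\alpha)$ possible rounded totals. Return an allocation with the largest total whose budget is at most $1$. This takes $\mathcal O(dK^2/\alpha)$ operations.

\paragraph{Iteration.}
Start from $\bm z_1=\bm e(\bm0)$. Given $\bm z_j$, put $\bm y=\bm z_j+\eta\bm c(\bm z_j)$ and $\bm z=\bm z_j$, so that $\|\bm y-\bm z\|^2\le\alpha\le1$. Call the routine above with $\bm a=\bm y-\bm z$, and let $\bm e$ encode its output. If $\langle\bm y-\bm z,\bm e-\bm z\rangle>\alpha/2$, replace $\bm z$ by $\bm z+\frac\alpha{4K}(\bm e-\bm z)$ and repeat. Otherwise, set $\bm z_{j+1}=\bm z$.

Each replacement decreases $\|\bm y-\bm z\|^2$ by at least $\alpha^2/(8K)$, so there are at most $8K/\alpha$ of them. Every $\bm z_j$ is thus the mean of an explicit distribution $\nu_j$ with polynomial support.

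\paragraph{Correctness.}
Fix $\bx\in\cA$ and write $\bm e=\bm e(\bx)$. The stopping rule ensures $\langle\bm y-\bm z_{j+1},\bm e-\bm z_{j+1}\rangle\le\alpha$. Therefore
\[
\|\bm z_{j+1}-\bm e\|^2\le\|\bm y-\bm e\|^2+2\alpha\le\|\bm z_j-\bm e\|^2-2\eta\langle\bm c(\bm z_j),\bm e-\bm z_j\rangle+3\alpha.
\]
Telescoping gives
\[
\frac1R\sum_{j\le R}\langle\bm c(\bm z_j),\bm e-\bm z_j\rangle\le\frac K{\eta R}+\frac{3\alpha}{2\eta}\le\frac1t.
\]
Let $\mu_t=\frac1R\sum_{j\le R}\nu_j$. By convexity, and because $\langle\bm c(\bm z_j),\bm z_j\rangle\le\nu_j[U_t]+48\Gamma_t$,
\[
U_t(\bx)+48\Phi_t(\bx,\mu_t)\le\frac1R\sum_{j\le R}\langle\bm c(\bm z_j),\bm e\rangle\le\mu_t[U_t]+48\Gamma_t+\frac1t.
\]
This is \eqref{eq:cover}. The procedure never needs the value of $\Gamma_t$.\hfill$\square$

\section{Regret of \texttt{RA-Cover} (Theorem~\ref{thm:eps})}\label{app:regret}
The regret is zero if $V^*=0$. Otherwise, write $V=V^*$ and $\ell=\ell(V)$.

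\paragraph{1. Initialization and discretization.}
The initialization costs at most $T_0V\le\varepsilon VT$. By Lemma~\ref{lem:grid} and $T_0+1\ge\varepsilon T$, restricting to $\cA$ costs at most $12K/\varepsilon$ in expectation over all rounds.

Condition on the initialization. Let $\bx^\circ$ maximize $r$ on $\cA$, and put $\Delta_t=r(\bx^\circ)-\mu_t[r]\in[0,V]$. As $\Delta_t\ge0$, we may extend the main phase to $T$ rounds. It remains to prove
\begin{equation}\label{eq:goal}
\E\sum_{t\le T}\Delta_t\le C\big(\varepsilon VT+K\ell/\varepsilon\big).
\end{equation}
Take $\zeta$ and $\xi_t$ from Lemma~\ref{lem:index}, and define
\[
a_t=M_t-r(\bx^\circ)+\zeta,\qquad g_t=48\Gamma_t+1/t.
\]
By \eqref{eq:opt}, $a_t\ge0$. Both $M_t$ and $g_t$ are non-increasing, since $U_t$ and $\Phi_t$ are pointwise non-increasing in $t$. Dropping $\Phi_t$ from \eqref{eq:cover} gives
\begin{equation}\label{eq:nearmax}
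M_t\le\mu_t[U_t]+g_t.
\end{equation}

\paragraph{2. The radius of the played allocations.}
Let $t\ge2$ and $t'=\lceil t/2\rceil$. The window $\{t',\dots,t-1\}$ has $\lfloor t/2\rfloor$ elements, each at most $2\lfloor t/2\rfloor$. Hence the average of $1+sS_{s,i}(u)$ over $s$ in this window is at most $2N_{t,i}(u)$. In the window, $U_{s,i}\ge U_{t,i}$. Since $\phi$ is convex and non-increasing in its second argument, the average of $\Phi_s(\bx,\mu_s)$ is at least $2^{-3/4}b_t(\bx)\ge b_t(\bx)/2$. Averaging \eqref{eq:cover} over the window therefore gives
\[
U_t(\bx)+24\,b_t(\bx)\le M_{t'}+g_{t'}\qquad\text{for all }\bx\in\cA.
\]
Integrate with respect to $\mu_t$ and use \eqref{eq:nearmax}:
\begin{equation}\label{eq:radius}
24\,\mu_t[b_t]\le M_{t'}-M_t+2g_{t'}\le a_{t'}+2g_{t'}.
\end{equation}

\paragraph{3. A contracting recursion.}
By \eqref{eq:nearmax}, \eqref{eq:over} and \eqref{eq:radius}, for $t\ge2$,
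\[
a_t+\Delta_t=M_t-\mu_t[r]+\zeta\le\tfrac18a_{t'}+\tfrac54g_{t'}+2\varepsilon V+\mu_t[\xi_t]+\zeta.
\]
Apply Lemma~\ref{lem:cover}(i) at round $t'$ with $M=\max\{M_{t'},V\}$. Then $M\le V+a_{t'}$ and $\ell(M)\le\ell$. Since $t'\ge t/2$,
\[
\tfrac54g_{t'}\le C\big(V^{1/4}+a_{t'}^{1/4}\big)\psi_t^{3/4}+\frac Ct,\qquad\text{where }\psi_t:=\frac{K\ell}{\varepsilon^{2/3}t}\ge\frac1t.
\]
By Young's inequality, the term containing $a_{t'}$ is at most $\frac18a_{t'}+C\psi_t$. Thus, for $t\ge2$,
\begin{equation}\label{eq:rec}
a_t+\Delta_t\le\tfrac14a_{t'}+e_t,\qquad e_t:=CV^{1/4}\psi_t^{3/4}+C\psi_t+2\varepsilon V+\mu_t[\xi_t]+\zeta.
\end{equation}
Taking $C\ge1$, we also have $a_1+\Delta_1\le K+\zeta\le e_1$.

\paragraph{4. Summation.}
Let $\omega_t=\min\{1,t/(\varepsilon T)\}$. We have $\omega_t\le2\omega_{t'}$, and each value of $t'$ arises from at most two values of $t$. Therefore $\sum_{t=2}^T\omega_ta_{t'}\le4\sum_{t\le T}\omega_ta_t$. Multiply \eqref{eq:rec} by $\omega_t$ and sum. The terms $a_t$ cancel, leaving $\sum_t\omega_t\Delta_t\le\sum_t\omega_te_t$. Since $\sum_t(1-\omega_t)\Delta_t\le\varepsilon VT$,
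\[
\sum_{t\le T}\Delta_t\le\varepsilon VT+\sum_{t\le T}\omega_te_t.
\]
The first two terms of $e_t$ are controlled by
\begin{align*}
\sum_{t\le T}V^{1/4}\psi_t^{3/4}&\le4(\varepsilon VT)^{1/4}(K\ell/\varepsilon)^{3/4}\le4\big(\varepsilon VT+K\ell/\varepsilon\big),\\
\sum_{t\le T}\omega_t\psi_t&\le\frac{K\ell}{\varepsilon^{2/3}}\int_0^T\frac{ds}{\max\{s,\varepsilon T\}}=\frac{K\ell}{\varepsilon^{2/3}}\Big(1+\log\frac1\varepsilon\Big)\le\frac{3K\ell}\varepsilon.
\end{align*}
By Lemma~\ref{lem:index}, the other three terms have total expectation at most $C(\varepsilon VT+K\ell/\varepsilon)$. This proves \eqref{eq:goal}.\hfill$\square$

\section{Regret of \texttt{Ada-Cover} (Theorem~\ref{thm:main})}\label{app:ada}
Assume $V:=V^*>0$. Let $2^mV\varrho_m$ be the expected regret in epoch $m$, so that $\varrho_m\in[0,1]$. Put $\theta_m=\sqrt{K\ell(V)/(2^mV)}$. Applying Theorem~\ref{thm:eps} conditionally on the previous epochs,
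\begin{equation}\label{eq:epoch}
\varrho_m\le C_0\,\E\big[\varepsilon_m+\theta_m^2/\varepsilon_m\big].
\end{equation}
Fix $m\ge1$ and write $\hat V=\hat V_m\in[0,K]$.

\paragraph{Bounding $\E[\varepsilon_m]$.}
If $\hat V\ge V/2$, then $\ell(\hat V)\le\ell(V)+\log2\le2\ell(V)$, so $\varepsilon_m\le2\theta_m$. The reward of a round lies in $[0,K]$ and has conditional mean at most $V$, so its conditional variance is at most $KV$. Thus $V-\hat V$ is the sum of a non-negative variable with mean $V\varrho_{m-1}$ and a martingale average with second moment at most $KV/2^{m-1}\le V^2\theta_{m-1}^2$. Markov's inequality gives $\PP(\hat V<V/2)\le2(\varrho_{m-1}+\theta_{m-1})$. Hence
\[
\E[\varepsilon_m]\le2\theta_m+2\bar\varepsilon(\varrho_{m-1}+\theta_{m-1}).
\]

\paragraph{Bounding $\E[1/\varepsilon_m]$.}
With $z=\max\{1,\hat V/V\}$, we have $\ell(V)\le\ell(\hat V)+\log z\le z\,\ell(\hat V)$. Therefore
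\[
\frac1{\varepsilon_m}\le\frac1{\bar\varepsilon}+\frac1{\theta_m}\sqrt{\frac{\hat V\ell(V)}{V\ell(\hat V)}}\le\frac1{\bar\varepsilon}+\frac z{\theta_m}.
\]
Since $\E[\hat V]\le V$, we obtain $\E[1/\varepsilon_m]\le1/\bar\varepsilon+2/\theta_m$.

\paragraph{Conclusion.}
Recall that $\bar\varepsilon=1/(4C_0)$ and $\theta_{m-1}=\sqrt2\,\theta_m$. If $\theta_m\le1$, inserting the two bounds in \eqref{eq:epoch} gives
\[
\varrho_m\le\tfrac12\varrho_{m-1}+C\theta_m.
\]
This also holds if $\theta_m>1$, because $\varrho_m\le1$. Thus $\varrho_m/\theta_m\le2^{-1/2}\varrho_{m-1}/\theta_{m-1}+C$. As $\varrho_0\le1\le\theta_0$, the ratios $\varrho_m/\theta_m$ are bounded by a universal constant.

Epoch $m$ starts at round $2^m$, and completing the last epoch cannot decrease the expected regret. Hence
\[
\E[\cR_T]\le C\sum_{m:\,2^m\le T}2^mV\theta_m\le C\sqrt{KV\ell(V)T}.
\]
The bound $\E[\cR_T]\le VT$ always holds, and $V\ell(V)\le K$. The minimax statements follow from Theorem~\ref{thm:lb} and the monotonicity of $V\ell(V)$.\hfill$\square$

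\end{document}
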